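# Cover's Game Is Extremal for Online Linear Optimization: Sharp Prices of Strong Convexity and of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

For online linear optimization (OLO) on $[-1,1]$, Cover's algorithm has regret about $\sqrt{2T/\pi}$, gradient descent guarantees $\sqrt T$, and the best algorithm that does not know the horizon has regret $\gamma\sqrt t$, where $\gamma\approx1.3069$. We prove that no other geometry has larger gaps. Take any compact convex domain and any norm on the gradients, in any dimension, and let $c$ be the coefficient of $\sqrt T$ in the minimax regret. Then the domain carries a $1$-strongly convex regularizer with range at most $\frac\pi4c^2$. The textbook bound for follow the regularized leader is therefore always within a factor $\sqrt{\pi/2}\approx1.253$ of minimax. A second regularizer gives regret at most $\gamma\sqrt{\pi/2}\,c\sqrt t\approx1.638\,c\sqrt t$ at all times $t$. Both constants are optimal. Earlier work gave an unspecified constant for the first comparison and about $3$ for the second.

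The proof rests on an inequality of Li–Yau type for convex supersolutions of a Stein-type equation. It converts a fixed-time potential into each regularizer by an integral along rays. We also obtain the sharp prices of heavy-tailed noise and of an unknown gradient scale.

## 1 Introduction

Let $(X,\|\cdot\|)$ be a finite-dimensional normed space with dual $(X^*,\|\cdot\|_*)$. Let $K\subset X$ be compact and convex, with more than one point. OLO on $K$ is the following repeated game. In round $t$,

- the algorithm chooses $x_t\in K$ as a function of $g_1,\dots,g_{t-1}$;
- the adversary chooses $g_t\in X^*$ with $\|g_t\|_*\le1$;
- the algorithm sees $g_t$ and pays $\langle g_t,x_t\rangle$.

Write $s_t=\sum_{i\le t}g_i$ and
$$\mathrm{Loss}_t=\sum_{i\le t}\langle g_i,x_i\rangle,\qquad \mathrm{Reg}_t(u)=\mathrm{Loss}_t-\langle s_t,u\rangle,\qquad \mathrm{Reg}^{\rm unif}_t=\max_{u\in K}\mathrm{Reg}_t(u).$$

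We compare three constants attached to this game. The first two measure the optimal regret with and without knowledge of the horizon:
$$c(K)=\limsup_{T\to\infty}\ \inf_{\rm alg}\ \sup_{g_{1:T}}\frac{\mathrm{Reg}^{\rm unif}_T}{\sqrt T},\qquad c_{\rm any}(K)=\inf_{\rm alg}\ \sup_{t\ge1}\ \sup_{g_{1:t}}\frac{\mathrm{Reg}^{\rm unif}_t}{\sqrt t}.$$

The third measures what strong convexity can deliver. Let $R:K\to\mathbb R$ be lower semicontinuous (lsc) and $1$-strongly convex. *Follow the regularized leader* (FTRL) plays the minimizer of $\langle s_{t-1},\cdot\rangle+R/\eta$. For gradients of any size it guarantees [16, Chapter 7]
$$\mathrm{Reg}_T(u)\le\frac{R(u)-\min R}{\eta}+\frac\eta2\sum_{t\le T}\|g_t\|_*^2.\tag{1}$$
The best coefficient of $\sqrt T$ available from (1) is
$$c_{\rm reg}(K)=\inf_R\sqrt{2(\sup R-\min R)}.$$
Both $c_{\rm reg}(K)$ and $c_{\rm any}(K)$ are at least $c(K)$.

**Example 1 (Cover's game).** For $K=[-1,1]$,
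$$c=\sqrt{2/\pi},\qquad c_{\rm reg}=1,\qquad c_{\rm any}=\gamma\approx1.3069.$$
Here $\gamma$ is the positive root of $\gamma E(\gamma)=e^{\gamma^2/2}$, where $E(\alpha)=\int_0^\alpha e^{\tau^2/2}d\tau$. The first value is due to Cover [5]. The second is attained by $R(u)=u^2/2$, and strong convexity at $-1,0,1$ shows that nothing smaller is possible. The third is the theorem of Harvey, Liaw, Perkins and Randhawa [12]. They state it for two experts with losses in $[0,1]$, where all regrets are halved.

### 1.1 Motivation

Zhang and Ramdas [21] use Stein's method to realize Cover's guarantees efficiently on the interval. Their algorithms beat the classical bounds for online gradient descent (OGD) and multiplicative weights. They name general dimension and unknown horizon among the main directions left open. Behind these directions lie two questions about every geometry at once.

- *How much can an optimal algorithm gain over strong convexity?* Srebro, Sridharan and Tewari [19] showed that some regularizer is optimal up to a factor $O(\log T)$. Gatmiry, Schneider and Jegelka [10] reduced this to an unspecified universal constant for symmetric domains.
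- *How much does it cost not to know the horizon?* The doubling trick loses a factor $2+\sqrt2$. Luo and Schapire [15] reduced this to about $3$.

The three constants are rarely known explicitly. Computing $c(K)$ alone means solving a degenerate nonlinear PDE. An answer must therefore compare the constants without computing them.

### 1.2 Summary of Results

**Quantitative.** We answer both questions exactly.

**Theorem 1.** *For every dimension, norm and domain $K$,*
$$c_{\rm reg}(K)\le\sqrt{\frac\pi2}\;c(K),\qquad c_{\rm any}(K)\le\gamma\sqrt{\frac\pi2}\;c(K).$$
*Both bounds are achieved by FTRL. In every dimension there is a game for which both are equalities.*

Define the *effective radius*
$$r=\sqrt{\pi/2}\;c(K),$$
so that $K$ and $[-r,r]$ have the same fixed-time constant. Theorem 1 says that $K$ is no harder than $[-r,r]$ in the other two senses. The same comparison holds in further settings.

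- *Heavy-tailed noise.* If the gradients only satisfy $\mathbb E\|g_t\|_*^2\le1$, expected regret $r\sqrt T$ is achievable (Section 4.2).
- *Unknown horizon and scale.* An algorithm that knows neither has regret at most
$$\gamma r\sqrt{\textstyle\sum_{i\le t}\|g_i\|_*^2}+4c(K)\max_{i\le t}\|g_i\|_*$$
at every time (Appendix B).

In both settings the leading constant is attained on the interval.

**Methodological.** The scaling limit of the fixed-time game is a convex function $f$ satisfying a Stein-type differential inequality. Let $P(y)=f(y)-\langle y,\nabla f(y)\rangle$. In Cover's game $P$ is a multiple of the Gaussian density, so $-\log P$ is the quadratic potential of OGD, up to a constant. We show that in every geometry, an average of $-\log P$ along rays has curvature no larger than that quadratic.

### 1.3 Organization

Section 2 introduces the potentials and the anytime algorithm. Section 3 constructs the regularizers and is the core of the paper. Section 4 derives Theorem 1 and its applications, and Section 5 concludes. Related works and the more routine proofs are in the appendix.

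**Notation.** We translate $K$ and replace $X$ by the span of $K-K$. By Hahn–Banach this does not change the game, so we assume that $K$ has nonempty interior. Cover's bound on a segment and OGD show that $0<c(K)<\infty$.

The support function of $K$ is $h(y)=\max_{u\in K}\langle y,u\rangle$. For a function $F$ on $X^*$, $\partial_gF$ is its derivative in direction $g$, and
$$\mathcal SF(y)=\langle y,\nabla F(y)\rangle-F(y).$$
Adding a linear function to $F$ leaves $\mathcal SF$ unchanged. Every inequality involving $\partial_g^2$ is asserted at all points and for all $\|g\|_*\le1$. A function $\psi$ is $\kappa$-strongly convex on a convex set if, on that set,
$$\psi((1-\lambda)u+\lambda v)\le(1-\lambda)\psi(u)+\lambda\psi(v)-\tfrac\kappa2\lambda(1-\lambda)\|u-v\|^2\qquad(0\le\lambda\le1).$$

## 2 Algorithm

**Fixed-time potentials.** The input to our construction is the following object.

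**Definition 1.** A *fixed-time potential* is a smooth convex $f:X^*\to\mathbb R$ such that $f-h$ is nonnegative and bounded, the function $P=-\mathcal Sf$ is positive, and
$$\partial_g^2f\le P.\tag{2}$$

Inequality (2) says that $U(\tau,s)=\sqrt\tau f(s/\sqrt\tau)$ satisfies $\partial_\tau U\ge\frac12\partial_g^2U$, where $\tau$ is the remaining time. In Cover's game one can take $f(y)=\mathbb E|y+Z|$ with $Z$ standard normal. Then $U$ is the heat potential used in [21], and $P(y)=\sqrt{2/\pi}\,e^{-y^2/2}$.

**Lemma 2.** *There are fixed-time potentials $f_n$ with $f_n(0)\to c(K)$.*

The proof, in Appendix C.1, takes a scaling limit of the game against Rademacher adversaries.

**Anytime regularizers.** For a known horizon we use ordinary FTRL. For an unknown horizon we let the curvature of the regularizer decrease as its value grows.

**Definition 2.** An *anytime regularizer* is an lsc convex function $\varphi:K\to(0,\infty)$ that is $\frac1a$-strongly convex on $\{\varphi\le a\}$ for every $a>0$.

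> **Algorithm 1.** Given an anytime regularizer $\varphi$, in round $t$ play
> $$x_t=\arg\min_{u\in K}\ \langle s_{t-1},u\rangle+b_t\varphi(u),\qquad b_t=\tfrac12\Big(\sqrt t+\sqrt{t-\tfrac23}\Big).$$

**Proposition 3.** *Algorithm 1 guarantees $\mathrm{Reg}_t(u)\le\varphi(u)\sqrt t$ for all $t\ge1$ and $u\in K$.*

The proof is in Appendix C.3. The remaining task is to find regularizers with small values.

**Three differential inequalities.** We construct the regularizers through their convex conjugates. On that side, the three constants of Section 1 correspond to
$$\underbrace{\partial_g^2F\le-\mathcal SF}_{\text{fixed time}},\qquad\underbrace{\partial_g^2F\le1}_{\text{strong convexity}},\qquad\underbrace{\partial_g^2F\le\mathcal SF}_{\text{anytime}}.$$
We must turn a solution of the first into solutions of the other two while staying above $h$ minus a small constant. Since $P\le f(0)$, rescaling $f$ already solves the second. That gives the factor $\sqrt2$ in place of $\sqrt{\pi/2}$, and it is lossy even on the interval.

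**Computation.** The construction below applies to any fixed-time potential, optimal or not. Each new potential is an integral, along one ray, of an expression in $f$ and $\nabla f$. We do not claim that an optimal $f$ can be computed efficiently in high dimension.

## 3 Analysis

**Theorem 4 (Main result).** *Let $r=\sqrt{\pi/2}\,c(K)$. There is a point $u_0\in K$ with the following properties.*

1. *There is an lsc, $1$-strongly convex $R:K\to[0,r^2/2]$ with $R(u_0)=0$.*
2. *For every $\alpha>0$ there is an anytime regularizer $\varphi$ with*
$$\min_K\varphi=\varphi(u_0)=\frac r{E(\alpha)},\qquad \sup_K\varphi\le\frac{r\,e^{\alpha^2/2}}{E(\alpha)}.$$

For $\alpha=\gamma$, the last bound equals $\gamma r$.

**Technical sketch.** Fix a fixed-time potential $f$ and write
$$c_f=f(0),\qquad r_f=\sqrt{\pi/2}\,c_f,\qquad u_f=\nabla f(0),\qquad z(y)=\log\frac{c_f}{P(y)}.$$
Since $f$ is convex and $f-h$ is bounded, $u_f\in K$. Convexity also gives $P\le f(0)$, so $z\ge0$. Moreover
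$$\nabla P(y)=-\nabla^2f(y)\,y.\tag{3}$$
Thus $z$ and $\nabla z$ vanish at the origin, and $z(\lambda y)/\lambda^2$ is smooth in $(\lambda,y)$, including at $\lambda=0$.

For $\beta\ge-1$, define
$$J_\beta=\frac{e^{\beta z}-1}{\beta}\quad(J_0=z),\qquad\qquad q_\beta(y)=\int_0^1J_\beta(\lambda y)\,\frac{d\lambda}{\lambda^2}.$$
The integrand is again smooth in $(\lambda,y)$.

In Cover's game $z(y)=y^2/2$. There $q_{-1}+1$ is a multiple of $f$, $q_0$ is the potential of OGD, and $q_1-1$ is the anytime potential of [12, 20]. The next lemma shows that in every geometry, $q_\beta$ satisfies the matching differential inequality.

**Lemma 5 (Li–Yau inequality along rays).** *For every $\beta\ge-1$,*
$$\partial_g^2q_\beta\le1+\beta\,\mathcal Sq_\beta .$$

*Proof.* Fix $y$ and $g$. For $\lambda\in[0,1]$, put
$$H=\nabla^2f(\lambda y),\qquad k=H[g,g],\qquad p=P(\lambda y),\qquad\theta=c_f^{\beta}\,p^{-\beta-1}.$$
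Primes denote derivatives in $\lambda$. By (3),
$$p'=-\lambda H[y,y],\qquad(\partial_gP)(\lambda y)=-\lambda H[g,y],\qquad(\partial_g^2P)(\lambda y)=-k-\lambda k'=-(\lambda k)'.$$
As a function of $P$, $J_\beta$ has first derivative $-\theta$ and second derivative $(\beta+1)\theta/p$. Hence
$$(\partial_g^2J_\beta)(\lambda y)=\theta\,(\lambda k)'+\frac{(\beta+1)\theta\lambda^2}{p}\,H[g,y]^2 .$$
On the other hand, $\theta'=(\beta+1)\theta\lambda H[y,y]/p$, so
$$(\theta\lambda k)'=\theta\,(\lambda k)'+\frac{(\beta+1)\theta\lambda^2}{p}\,H[g,g]\,H[y,y].$$
The matrix $H$ is positive semidefinite, so $H[g,y]^2\le H[g,g]H[y,y]$. Therefore
$$\partial_g^2q_\beta(y)=\int_0^1(\partial_g^2J_\beta)(\lambda y)\,d\lambda\le\int_0^1(\theta\lambda k)'\,d\lambda=e^{\beta z(y)}\,\frac{\partial_g^2f(y)}{P(y)}\le1+\beta J_\beta(y),$$
where the last step uses (2).

Finally, $q_\beta(\kappa y)=\kappa\int_0^\kappa J_\beta(\lambda y)\lambda^{-2}d\lambda$ for $\kappa>0$. Differentiating at $\kappa=1$ gives $\mathcal Sq_\beta=J_\beta$. ∎

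The functions $q_\beta$ need not be convex. This causes no difficulty, by the following lemma, which is proved in Appendix C.2.

**Lemma 6 (Conjugation).** *Let either $\sigma(a)\equiv1$ or $\sigma(a)\equiv a$. Suppose that $F_n\in C^2(X^*)$ satisfy $\partial_g^2F_n\le\sigma(\mathcal SF_n)$ and*
$$F_n(y)\ge h(y)-B_n,\qquad F_n(y)\ge\langle y,u_n\rangle-m_n,\qquad F_n(0)=-m_n,$$
*where $u_n\in K$, $u_n\to u_0$, $m_n\to m$ and $B_n\to B$. Then there is an lsc convex $\psi:K\to[m,B]$ with $\psi(u_0)=m$ that is $\frac1{\sigma(a)}$-strongly convex on $\{\psi\le a\}$ for every $a>0$.*

It remains to mix dilations of the $q_\beta$ so that the mixture lies above $h$ minus the right constant. We choose the weights so that the worst profile $\lambda\mapsto z(\lambda y)$ is the quadratic one of Cover's game.

*Proof of Theorem 4.* Fix a fixed-time potential $f$ and a cutoff $L>0$.

**Step 1.** We bound $h$ in terms of $z$. The function $\lambda\mapsto(f(\lambda y)-c_f)/\lambda$ tends to $\langle y,u_f\rangle$ at $0$ and has derivative $(c_f-P(\lambda y))/\lambda^2$. Since $h(y)=h(Ly)/L\le f(Ly)/L$,
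$$h(y)\le\langle y,u_f\rangle+\frac{c_f}L+c_f\int_0^L\big(1-e^{-z(\lambda y)}\big)\frac{d\lambda}{\lambda^2}.\tag{4}$$
We will also use the following identity, obtained by integration by parts:
$$\int_0^\infty\big(1-e^{-\alpha^2\lambda^2/2}\big)\frac{d\lambda}{\lambda^2}=\alpha\sqrt{\pi/2}.\tag{5}$$

**Step 2.** For the strongly convex regularizer, define
$$F(y)=\langle y,u_f\rangle+c_f\int_0^Le^{-\lambda^2/2}\,z(\lambda y)\,\frac{d\lambda}{\lambda^2}.$$
Let $\nu$ be the positive measure on $(0,L]$ with $\nu([\lambda,L])=c_fe^{-\lambda^2/2}$. By Fubini's theorem,
$$F(y)=\langle y,u_f\rangle+\int\Lambda^{-1}q_0(\Lambda y)\,\nu(d\Lambda).$$
Lemma 5 with $\beta=0$ gives
$$\partial_g^2F\le\int\Lambda\,\nu(d\Lambda)=c_f\int_0^Le^{-\lambda^2/2}d\lambda\le r_f .$$

The concave function $\zeta\mapsto1-e^{-\zeta}$ lies below its tangent at $\lambda^2/2$:
$$1-e^{-\zeta}\le e^{-\lambda^2/2}\zeta+\Big[1-e^{-\lambda^2/2}-\tfrac{\lambda^2}2e^{-\lambda^2/2}\Big].$$
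The bracket is nonnegative. By (5), its integral against $\lambda^{-2}d\lambda$ on $(0,\infty)$ is $\frac12\sqrt{\pi/2}$. Substituting into (4) yields $F\ge h-r_f/2-c_f/L$.

Consequently $\hat F(y)=r_fF(y/r_f)$ satisfies
$$\partial_g^2\hat F\le1,\qquad\hat F\ge h-\frac{r_f^2}2-\frac{r_fc_f}L,\qquad\hat F(y)\ge\langle y,u_f\rangle,\qquad\hat F(0)=0.\tag{6}$$

**Step 3.** For the anytime regularizer, we first choose new weights. Put $a=\alpha^2/2$. We claim that there is a finite positive measure $\nu$ on $(0,L]$ with
$$\int_{[\lambda,L]}e^{a\lambda^2/\Lambda^2}\,\nu(d\Lambda)=c_fe^{-a\lambda^2}\qquad(0<\lambda\le L).\tag{7}$$

Give $\nu$ an atom of mass $A=c_fe^{-aL^2-a}$ at $L$, and a density $w$ on $(0,L)$. Then (7) holds at $\lambda=L$. Its derivative in $\lambda$ is the equation
$$w(\lambda)=2a\lambda e^{-a}\Big[c_fe^{-a\lambda^2}+\frac A{L^2}e^{a\lambda^2/L^2}+\int_\lambda^L\frac{e^{a\lambda^2/\Lambda^2}}{\Lambda^2}\,w(\Lambda)\,d\Lambda\Big].$$
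On each $[\delta,L]$ this is a linear Volterra equation of the second kind, with continuous nonnegative kernel and source. Its Neumann series gives a unique continuous solution, which is nonnegative. By uniqueness these solutions agree as $\delta\downarrow0$. This proves (7), and (7) bounds the total mass of $\nu$ by $c_f$.

Let $m=\int\Lambda\,\nu(d\Lambda)$. Integrating (7) over $\lambda\in(0,L)$ gives
$$m\,\frac{E(\alpha)}\alpha=c_f\int_0^Le^{-a\lambda^2}d\lambda .\tag{8}$$

**Step 4.** For $\Lambda\in(0,L]$, define
$$\Phi_\Lambda(y)=\Lambda^{-1}q_{1/\Lambda^2}(\Lambda y)-\Lambda=\int_0^\Lambda\Lambda^2\big(e^{z(\lambda y)/\Lambda^2}-1\big)\frac{d\lambda}{\lambda^2}-\Lambda .$$
Substituting $\lambda=\Lambda\tau$ shows that $\Phi_\Lambda(y)$ is smooth in $(\Lambda,y)$ up to $\Lambda=0$. Lemma 5 with $\beta=1/\Lambda^2$ gives
$$\partial_g^2\Phi_\Lambda(y)\le\Lambda+\Lambda^{-1}(\mathcal Sq_{1/\Lambda^2})(\Lambda y)=\mathcal S\Phi_\Lambda(y).$$
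This inequality is linear in $\Phi_\Lambda$. It therefore also holds for
$$\tilde F(y)=\langle y,u_f\rangle+\int\Phi_\Lambda(y)\,\nu(d\Lambda)=\langle y,u_f\rangle-m+\int_0^LG_\lambda(z(\lambda y))\frac{d\lambda}{\lambda^2},$$
where
$$G_\lambda(\zeta)=\int_{[\lambda,L]}\Lambda^2\big(e^{\zeta/\Lambda^2}-1\big)\,\nu(d\Lambda).$$

The function $\zeta\mapsto G_\lambda(\zeta)-c_f(1-e^{-\zeta})$ is convex. By (7), its derivative vanishes at $\zeta=a\lambda^2$, so that point is a global minimum. Combining this with (4) and (5),
$$\tilde F(y)-h(y)\ge-m+\int_0^LG_\lambda(a\lambda^2)\frac{d\lambda}{\lambda^2}-\alpha r_f-\frac{c_f}L .$$
By Fubini's theorem and integration by parts,
$$\int_0^LG_\lambda(a\lambda^2)\frac{d\lambda}{\lambda^2}=m\int_0^1\big(e^{a\tau^2}-1\big)\frac{d\tau}{\tau^2}=m\big(1-e^a+\alpha E(\alpha)\big).$$
Using also $z\ge0$, we have shown that
$$\partial_g^2\tilde F\le\mathcal S\tilde F,\qquad\tilde F\ge h-B,\qquad\tilde F(y)\ge\langle y,u_f\rangle-m,\qquad\tilde F(0)=-m,\tag{9}$$
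where
$$B=me^a+\alpha\big(r_f-mE(\alpha)\big)+c_f/L .$$

**Step 5.** Take $f=f_n$ from Lemma 2 and $L=n$. Pass to a subsequence along which $u_{f_n}$ converges to some $u_0\in K$. We have $r_{f_n}\to r$, so Lemma 6 applied to (6) proves the first assertion.

By (8), $m\to r/E(\alpha)$, and hence $B\to re^a/E(\alpha)$. Lemma 6 applied to (9) proves the second assertion. ∎

## 4 Application: Sharp Universal Constants

### 4.1 Strong Convexity and Unknown Horizon

*Proof of Theorem 1.* The first part of Theorem 4 gives $c_{\rm reg}(K)\le r$. The second part with $\alpha=\gamma$, together with Proposition 3, gives $c_{\rm any}(K)\le\gamma r$.

For equality in dimension $d$, take $K=[-1,1]^d$ with the $\ell_1$ norm. Running Cover's algorithm in each coordinate gives $c(K)\le d\sqrt{2/\pi}$, so $r\le d$. Restricting a regularizer to the main diagonal gives $c_{\rm reg}(K)\ge d$. Restricting the adversary to multiples of $(1,\dots,1)$ reduces the game to one on $[-d,d]$, so $c_{\rm any}(K)\ge\gamma d$ by Example 1. ∎

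The Euclidean ball in dimension at least three has $c=c_{\rm reg}=1$ [1]. Thus both ends of the range $1\le c_{\rm reg}/c\le\sqrt{\pi/2}$ occur.

Other values of $\alpha$ give anytime versions of the two-point tradeoff studied in [21]. For every $\alpha\ge\gamma$, Algorithm 1 can guarantee, at all times,
$$\mathrm{Reg}_t(u_0)\le\frac r{E(\alpha)}\sqrt t\qquad\text{and}\qquad\mathrm{Reg}^{\rm unif}_t\le\frac{re^{\alpha^2/2}}{E(\alpha)}\sqrt t .$$

Any solved fixed-time problem now yields an anytime bound. For example, four experts with losses in $[0,1]$ have minimax regret asymptotic to $\sqrt{\pi T/8}$ [3]. After shifting and scaling the losses, Theorem 1 gives anytime regret at most $\frac{\pi\gamma}4\sqrt t\approx1.03\sqrt t$. The standard bound for multiplicative weights is $\sqrt{t\ln4}\approx1.18\sqrt t$.

### 4.2 Noisy Feedback and Martingales

The sharp guarantees for noisy feedback in [21] involve third moments. With second moments alone the central limit theorem can fail. The next result determines the most that this can cost.

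**Corollary 7.** *If the gradients are random, possibly unbounded, and satisfy $\sum_{t\le T}\mathbb E\|g_t\|_*^2\le T$, then FTRL can guarantee*
$$\mathbb E\,\mathrm{Reg}^{\rm unif}_T\le\sqrt{\pi/2}\;c(K)\sqrt T.$$
*Moreover, every $K$-valued martingale $(M_i)$ satisfies*
$$\sum_i\mathbb E\|M_i-M_{i-1}\|^2\le\frac\pi2\,c(K)^2.$$
*Both constants are optimal.*

*Proof.* For the first claim, use (1) with $R$ from Theorem 4 and $\eta=r/\sqrt T$.

For the second, contract $M$ slightly towards an interior point, so that $R$ has bounded subgradients on its range. Strong convexity gives
$$\mathbb ER(M_i)-\mathbb ER(M_{i-1})\ge\tfrac12\mathbb E\|M_i-M_{i-1}\|^2.$$
Sum over $i$ and remove the contraction.

On $[-1,1]$, one fair step from $0$ to $\pm1$ attains the second bound. For the first, let $s_t=\pm\sqrt t$ with conditional probabilities $\frac12(1\pm s_{t-1}/\sqrt t)$. This is a martingale whose increments have conditional variance $1$. Every algorithm has expected loss zero against it, and hence expected regret $\sqrt T$. ∎

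The second inequality is also a method for lower bounds. Any martingale in $K$ certifies a lower bound on $c(K)$, with the best possible constant.

## 5 Conclusion

Among OLO games with a given fixed-time constant, Cover's game is the worst for strong convexity, for heavy-tailed noise and for an unknown horizon. In particular, no algorithm in any dimension improves the uniform regret bound of the best strongly convex regularizer by a larger asymptotic factor than the Stein-based algorithm of [21] does on the interval.

The argument uses that the gradient set is a norm ball, but it needs no symmetry of $K$. It does not transfer every one-dimensional guarantee. We do not know whether the fixed-time two-point tradeoff of [21] is also worst on the interval, or whether the comparison holds for anytime bounds with arbitrary dependence on $t$.

# Appendix

**Organization.** Appendix A reviews related works. Appendix B removes the bound on the gradients. Appendix C proves Lemma 2, Lemma 6 and Proposition 3.

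## A Related Works

**Universality of regularization.** The passage from martingale inequalities to uniformly convex functions goes back to Pisier's renorming theorem [17]. It underlies [19] and [10], and the latter is the closest predecessor of our first inequality. We do not pass through martingale type. We transform the value function directly, which preserves the constant and allows asymmetric domains.

**Sharp constants and unknown horizons.** The fixed-time PDE approach is developed in [9], with explicit solutions for a few experts in [3, 4]. The closest predecessor of our second inequality is [15], whose reduction also covers general convex losses.

The constant $\gamma$ appears in Davis's work on stopped Brownian motion [8] and entered online learning in [12]. The associated potential was used for unconstrained Euclidean problems in [20], and made gradient adaptive with a nearly optimal constant in [22]. Regularizers whose modulus of convexity varies with position appear in [7].

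**Analytic ideas.** If $p$ is a positive solution of $\partial_\tau p=\frac12\Delta p$, then $\nabla^2(-\log p)\preceq I/\tau$. This is Hamilton's matrix form [11] of the Li–Yau inequality [14]. If $U$ solved a linear heat equation, it would apply to $p=\partial_\tau U$, which is a rescaling of $P$. Here $U$ satisfies only one-sided inequalities, and these cannot be differentiated. Lemma 5 recovers an averaged form of the estimate from convexity.

The constant $\sqrt{\pi/2}$ also appears in the sharp $L^1$–$L^2$ comparison for norms of Gaussian vectors [13], where dimension one is likewise extremal. That result concerns a fixed Gaussian law and is not used here.

## B Extension: Unknown Gradient Scale

In this section the gradients may have any size. Let $V_t=\sum_{i\le t}\|g_i\|_*^2$.

**Proposition 8.** *Let $\varphi$ be an anytime regularizer with minimum $m$. Suppose that a bound $G_t\ge\|g_t\|_*$ is known before round $t$, with $0<G_1\le G_2\le\cdots$. Let $x_t$ minimize over $K$ the function*
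$$u\mapsto\langle s_{t-1},u\rangle+\varphi(u)\big[\sqrt{V_{t-1}}+G_t\log(\varphi(u)/m)\big].$$
*Then, for all $t$ and $u\in K$,*
$$\mathrm{Reg}_t(u)\le\varphi(u)\big[\sqrt{V_t}+G_t\log(\varphi(u)/m)\big].$$

*Proof.* We use induction on $t$. Abbreviate $x=x_t$, $s=s_{t-1}$, $G=G_t$, $v=\|g_t\|_*^2$ and $b=\sqrt{V_{t-1}}+G$. Put $p=\varphi(u)$, $q=\varphi(x)$ and
$$\Psi(p)=p\sqrt{V_{t-1}}+Gp\log(p/m).$$
The function $\Psi$ is convex and increasing on $[m,\infty)$. It satisfies $\Psi'(q)\ge b$ and
$$\Psi(p)-\Psi(q)=\Psi'(q)(p-q)+GD,\qquad D=p\log(p/q)-p+q.$$

Compare $x$ with $x+\delta(u-x)$ and let $\delta\downarrow0$. Convexity of $\varphi$ gives $\langle s,u-x\rangle+\Psi'(q)(p-q)\ge0$ for every $u$. So $x$ also minimizes $\langle s,\cdot\rangle+\Psi'(q)\varphi$, and Lemma 10 in Appendix C.3 yields
$$\langle s_t,x\rangle+\Psi(q)\le\langle s_t,u\rangle+\Psi(p)+\frac v{2b}\,p+\frac v{3b}(q-p)-GD.\tag{10}$$

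Let $\kappa=v/(3bG)\le1/3$. Maximizing over $q>0$, with the maximum at $q=p/(1-\kappa)$, gives
$$\kappa(q-p)-D\le p\big(-\log(1-\kappa)-\kappa\big)\le p\kappa^2.$$
Since $v\le G^2$, the last three terms of (10) total at most
$$p\Big(\frac v{2b}+\frac{vG}{9b^2}\Big)\le\frac{pv}{2b-G}\le p\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).$$
Finally, the induction hypothesis at the comparator $x$ and the monotonicity of $G_t$ give $\mathrm{Loss}_t\le\langle s_t,x\rangle+\Psi(q)$. For $t=1$ this holds because $\Psi\ge0$. ∎

**Corollary 9.** *There is an algorithm that, for every sequence in $X^*$ and every $t$, guarantees*
$$\mathrm{Reg}^{\rm unif}_t\le c(K)\Big(\gamma\sqrt{\pi/2}\,\sqrt{V_t}+4\max_{i\le t}\|g_i\|_*\Big).$$

*Proof.* We use Cutkosky's clipping device [6]. Let $G_t=\max_{i<t}\|g_i\|_*$, with $G_1=0$. Shrink $g_t$ radially to a vector $\tilde g_t$ of norm $\min(\|g_t\|_*,G_t)$. While $G_t=0$, play any point. Afterwards run Proposition 8 on the $\tilde g_t$, with the regularizer of Theorem 4 for $\alpha=\gamma$. This regularizer satisfies $\varphi\le\gamma r$ and $\log(\varphi/m)\le\gamma^2/2$.

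The clipping errors telescope: $\sum_{i\le t}\|g_i-\tilde g_i\|_*=G_{t+1}$. The diameter of $K$ is at most $2r$, because $\frac12\|u-u_0\|^2\le R(u)\le\frac12r^2$. So the regret is at most
$$\gamma r\sqrt{V_t}+(\gamma^3/2+2)\,r\,G_{t+1}.$$
It remains to note that $(\gamma^3/2+2)\sqrt{\pi/2}<4$. ∎

The leading constant is optimal. On $[-1,1]$, an adversary with $|g_t|\le1$ can force $\limsup_t\mathrm{Reg}^{\rm unif}_t/\sqrt t$ above any number less than $\gamma$ [12].

## C Omitted Proofs

### C.1 Proof of Lemma 2

Identify $X^*$ with $\mathbb R^d$. Set $W_0=h$ and
$$W_{n+1}(s)=\max_{\|g\|_*\le1}\tfrac12\big[W_n(s+g)+W_n(s-g)\big].$$
Thus $W_n(s)$ is the largest value of $\mathbb Eh(s+\sum_{i\le n}\epsilon_ig_i)$, where the $\epsilon_i$ are independent fair signs and $g_i$ depends on $\epsilon_{1:i-1}$. At $s=0$ this is the sequential Rademacher complexity [18].

Each $W_n$ is convex and has the same Lipschitz bound as $h$. Jensen's inequality and subadditivity of $h$ give $h\le W_n\le h+W_n(0)$. Against the gradients $-\epsilon_ig_i$, every algorithm has expected loss zero. Hence $W_n(0)$ is at most the minimax regret for horizon $n$.

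Put $w_n(y)=W_n(\sqrt n\,y)/\sqrt n$. These functions are equi-Lipschitz and locally uniformly bounded. By Arzelà–Ascoli, a subsequence of the averages
$$\Big(\sum_{n\le N}\frac1n\Big)^{-1}\sum_{n\le N}\frac{w_n}n$$
converges locally uniformly to a convex Lipschitz function $w$ with $h\le w\le h+c(K)$.

With $\kappa=\sqrt{n/(n+1)}$, the recursion gives
$$\kappa^{-1}w_{n+1}(\kappa y)\ge\tfrac12\big[w_n(y+g/\sqrt n)+w_n(y-g/\sqrt n)\big].$$
Integrate against a nonnegative $\chi\in C_c^\infty(\mathbb R^d)$, change variables, and expand $\chi$ by Taylor's theorem. This yields
$$\int(w_{n+1}-w_n)\chi+\frac1{2n}\int\Big[w_{n+1}\big((d+1)\chi+\langle y,\nabla\chi\rangle\big)-w_n\,\partial_g^2\chi\Big]\ge-O(n^{-2}).$$
Sum over $n\le N$. The first term telescopes and stays bounded. Replacing $w_{n+1}$ by $w_n$ in the second term changes the sum by $O(1)$. Dividing by $\sum_{n\le N}1/n$ and passing to the limit gives
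$$w-\langle y,\nabla w\rangle-\partial_g^2w\ge0\quad\text{in the sense of distributions}.\tag{11}$$

Now let $\bar w(y)=\mathbb Ew(y+\delta Z)$, with $Z$ standard normal in $\mathbb R^d$. This function is smooth and convex, and $w\le\bar w\le w+O(\delta)$. Stein's lemma gives
$$\mathbb E\langle y+\delta Z,\nabla w(y+\delta Z)\rangle=\langle y,\nabla\bar w(y)\rangle+\delta^2\Delta\bar w(y)\ge\langle y,\nabla\bar w(y)\rangle .$$
The distribution in (11) is tempered, so we may convolve it with the Gaussian density. We obtain $\partial_g^2\bar w\le-\mathcal S\bar w$.

Hence $f=\bar w+\delta+c(K)-w(0)$ satisfies (2), with $P\ge\delta$. It is a fixed-time potential, and $f(0)\to c(K)$ as $\delta\downarrow0$. ∎

### C.2 Proof of Lemma 6

The argument is a dual form of the observation that convex envelopes preserve supersolutions [2]. Let $\psi_n(u)=\sup_y[\langle y,u\rangle-F_n(y)]$. The hypotheses give $m_n\le\psi_n\le B_n$ on $K$, and $\psi_n(u_n)=m_n$.

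Fix $u\in\operatorname{int}K$ with $\psi_n(u)\le a$, and put $b=\sigma(a)$. Since $F_n\ge h-B_n$, the supremum is attained at some $y$. There $\nabla F_n(y)=u$, so $\mathcal SF_n(y)=\psi_n(u)$ and $\partial_g^2F_n(y)\le b$.

Given a unit vector $v$, choose $g$ with $\|g\|_*=\langle g,v\rangle=1$. Use the trial points $y\pm\delta g/b$ in the definition of $\psi_n(u\pm\delta v)$. This gives
$$\frac{\psi_n(u+\delta v)+\psi_n(u-\delta v)}2\ge\psi_n(u)+\frac{\delta^2}b-\frac{\delta^2}{2b^2}\,\partial_g^2F_n(y)+o(\delta^2)\ge\psi_n(u)+\frac{\delta^2}{2b}+o(\delta^2).$$
A continuous function on an interval is convex if its lower symmetric second derivative is everywhere nonnegative. Apply this along segments, after subtracting a quadratic. It follows that $\psi_n$ is $\frac1b$-strongly convex on $\operatorname{int}K\cap\{\psi_n\le a\}$.

The $\psi_n$ are convex and uniformly bounded on $K$. So a subsequence converges pointwise on $\operatorname{int}K$ to a convex function $\psi$. Extend $\psi$ to $K$ by lsc closure. For a fixed interior point $v$, this extension satisfies
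$$\psi(u)=\lim_{\delta\downarrow0}\psi((1-\delta)u+\delta v).$$
The bounds pass through both limits. So does strong convexity, applied at level $a+\eta$ with $\eta\downarrow0$.

Finally, for fixed $\delta$ and large $n$, we can write $(1-\delta)u_0+\delta v=(1-\delta)u_n+\delta v_n$ with $v_n\in K$. The value of $\psi$ at this point is therefore at most $(1-\delta)m+\delta B$. Letting $\delta\downarrow0$ gives $\psi(u_0)=m$. ∎

### C.3 Proof of Proposition 3

**Lemma 10.** *Let $\varphi$ be an anytime regularizer, let $b>0$, and let $x$ minimize $\langle s,\cdot\rangle+b\varphi$ on $K$. Then for all $u\in K$ and $g\in X^*$,*
$$\langle s+g,x\rangle+b\varphi(x)\le\langle s+g,u\rangle+b\varphi(u)+\frac{\|g\|_*^2}{6b}\big(2\varphi(x)+\varphi(u)\big).$$

*Proof.* We may assume $\ell=\|u-x\|>0$. Put $p(\tau)=\varphi(x+\tau(u-x)/\ell)$ on $[0,\ell]$. This function is convex and lsc, hence continuous. Definition 2, applied on short subintervals, gives $p''\ge1/p$ as measures.

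The objective $\langle s,\cdot\rangle+b\varphi$ has nonnegative right derivative at $x$ along this segment. Hence
$$\langle s,u-x\rangle+b\big(\varphi(u)-\varphi(x)\big)\ge b\int_0^\ell\frac{\ell-\tau}{p(\tau)}\,d\tau .$$
Under the probability density $2(\ell-\tau)/\ell^2$, the mean of $\tau$ is $\ell/3$. Since $p$ lies below its chord, the mean of $p$ is at most $\mu=(2\varphi(x)+\varphi(u))/3$. By Jensen's inequality, the right side is at least $b\ell^2/(2\mu)$.

The claim follows from
$$\langle g,x-u\rangle\le\|g\|_*\ell\le\frac{b\ell^2}{2\mu}+\frac{\mu\|g\|_*^2}{2b}.\qquad∎$$

*Proof of Proposition 3.* The schedule satisfies $b_t+\frac1{6b_t}=\sqrt t$ and $b_t^2>\frac13$. Therefore
$$\Big(b_t-\frac1{3b_t}\Big)^2=t-1+\frac1{12b_t^2},\qquad\text{so}\qquad b_t-\frac1{3b_t}\ge\sqrt{t-1}.$$

We prove by induction that $\mathrm{Loss}_t\le\langle s_t,u\rangle+\sqrt t\,\varphi(u)$ for all $u\in K$. This is trivial for $t=0$. The induction hypothesis at the comparator $x_t$, followed by Lemma 10, gives
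$$\mathrm{Loss}_t\le\langle s_t,x_t\rangle+\Big(b_t-\frac1{3b_t}\Big)\varphi(x_t)\le\langle s_t,u\rangle+\Big(b_t+\frac1{6b_t}\Big)\varphi(u)=\langle s_t,u\rangle+\sqrt t\,\varphi(u).\qquad∎$$
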